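# Covered intervals and extremality tests for irrational breakpoints in the 1-row Gomory–Johnson model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Köppe and Zhou asked whether their grid-free computation of covered intervals terminates for piecewise linear minimal valid functions with irrational breakpoints. We prove that it does, for all real breakpoints and with no continuity assumption. For $n$ pieces, the number of rounds is at most a $(4n+2)$-fold iterate of a Diophantine function of the breakpoints, and linearly many iterations can be necessary. Over a real quadratic field the rounds can be exponentially many, yet we decide in polynomial time whether all intervals are covered. Finally, we give a complete extremality test, in exact arithmetic, for piecewise linear functions that are one-sided continuous at the origin and have breakpoints in $\mathbb Q+\mathbb Q\alpha$, where $\alpha$ is any irrational number.

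*AMS Subject Classification:* 90C10; 90C11; 37E05

## 1. Introduction

How does one certify that a point of a convex set is extreme? For a polyhedron, one lists the tight constraints and computes the rank of a matrix. For cut-generating functions the tight constraints form a continuum, and they are exploited one interval at a time. It is then no longer clear that the deductions come to an end. We study this question in the 1-row model of Gomory and Johnson [8].

Fix $f\in(0,1)$. The *minimal valid functions* are the $\mathbb Z$-periodic functions $\pi\colon\mathbb R\to\mathbb R_+$ with $\pi(0)=0$ such that
$$\pi(x)+\pi(f-x)=1,\qquad \Delta\pi(x,y):=\pi(x)+\pi(y)-\pi(x+y)\ge0$$
for all $x,y$. A function $\tilde\pi$ is an *effective perturbation* of $\pi$ if $\pi\pm\epsilon\tilde\pi$ are minimal valid for some $\epsilon>0$. The function $\pi$ is *extreme* if zero is its only effective perturbation.

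An extremality proof for a piecewise linear $\pi$ normally has three stages. The interval lemma shows that every effective perturbation is affine on certain *covered* intervals. One-dimensional families of additivities then carry this property to other intervals by translations and reflections. Once everything is covered, linear algebra decides the question.

For rational breakpoints, Basu, Hildebrand and Köppe [2] turned this into a complete algorithm on a grid. Hong, Köppe and Zhou [10] gave a grid-free version. At the end of their section 6 they left open whether its second stage is finite for irrational breakpoints. Köppe and Zhou [12] showed that the propagation rule remains valid for functions discontinuous on both sides of the origin. Hildebrand, Köppe and Zhou [9] described the space of perturbations, for functions one-sided continuous at the origin, under a finite presentation hypothesis that they verified for rational breakpoints.

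We answer the question of [10] affirmatively. After the preliminaries in section 2, we prove in section 3 that the propagation terminates for every piecewise linear minimal valid function, in whatever order it is carried out. The proof gives an explicit bound on the number of rounds.

Section 4 shows that the bound has the right shape. Let $q_m$ be the denominator of the $m$th convergent of an irrational number $\alpha$. We construct continuous extreme functions with $O(m)$ pieces, and breakpoints of height $O(m^2)$ in $\mathbb Q+\mathbb Q\alpha$, that need $q_m$ rounds. Our upper bound for such data is $q_{O(m\log m)}$.

In section 5 we obtain the outcome without performing the rounds. Whether everything is covered can be decided in polynomial time for quadratic data, and also for all algebraic data when the number of pieces is fixed. For covered functions that are one-sided continuous at the origin, the same holds for extremality.

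With irrational breakpoints, an uncovered interval need not destroy extremality [2, section 5]. In section 6 we treat uncovered intervals as well, for breakpoints in $\mathbb Q+\mathbb Q\alpha$ and under the same one-sided continuity assumption. This gives a complete test with no condition on the irrational number $\alpha$. We do not decide extremality of uncovered functions whose breakpoints span a $\mathbb Q$-vector space of dimension three or more.

The translations and reflections form a *system of isometries* in the sense of Gaboriau, Levitt and Paulin [7]. Qualitative termination is close to Imanishi's decomposition theorem for such systems [11, 7], but our proof is direct and quantitative. Section 5 combines our bound with the orbit-counting algorithm of Agol, Hass and Thurston [1], through a sign-preserving rounding in the spirit of Frank and Tardos [6]. The closest precedent for section 6 is Boshernitzan's work on rank two interval exchanges [4]. Our maps, unlike those, may overlap and reverse orientation.

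## 2. Additive faces, moves and perturbations

### 2.1. The polyhedral complex

We follow the notation of [10]. Let $0=x_0<\dots<x_n=1$ be the breakpoints of a piecewise linear minimal valid function $\pi$. The function is affine on each open interval $(x_{i-1},x_i)$, called a *piece*, and may jump at the breakpoints.

The breakpoints and the closures of the pieces, repeated periodically, form a complex $\mathcal P$. The complex $\Delta\mathcal P$ has the faces
$$F(I,J,K)=\{(x,y):x\in I,\ y\in J,\ x+y\in K\},\qquad I,J,K\in\mathcal P.$$
There are $O(n^2)$ faces modulo $\mathbb Z^2$. The *projections* of a face are its images under $x$, $y$ and $x+y$, read modulo 1. Let $S\subset[0,1]$ consist of the breakpoints and the projections of all vertices.

Write $\Delta\pi_F$ for the continuous extension to $F$ of the restriction of $\Delta\pi$ to the relative interior of $F$. A face $E$ is *additive* if $\Delta\pi_F$ vanishes on $E$ for some face $F\supseteq E$.

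### 2.2. Seeds and moves

For a two-dimensional additive face, we call the union of the interiors of its three projections a *seed*. Its intervals are the directly covered intervals of [10].

On an additive edge, one of $x,y,x+y$ is fixed at a breakpoint, and the other two are related by an isometry. The edge therefore gives two mutually inverse *moves*, each of the form
$$g(x)=\pm x+c,\qquad \operatorname{dom}g=\{x\in I:\pm x+c\in K\},\tag{1}$$
where $I,K$ are pieces and $c\in\pm x_i+\mathbb Z$ for some $i$. The endpoints of the seeds and of the domains lie in $S$. We write $g(U)$ for $g(U\cap\operatorname{dom}g)$.

A *word* is a composition of moves, and its domain is an open interval. The *orbit* of a point is the set of its images under all words defined at it, including the empty word.

### 2.3. Effective perturbations

The following criterion restates the tools of [10] in the form we need; compare [9].

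**Lemma 2.1.** *Let $\pi$ be a piecewise linear minimal valid function that is continuous at the origin from at least one side. A $\mathbb Z$-periodic function $\tilde\pi$ is an effective perturbation if and only if:*

*(i) $\tilde\pi$ is Lipschitz on each piece;*

*(ii) $\tilde\pi(0)=\tilde\pi(f)=0$, and $\Delta\tilde\pi_F(v)=0$ whenever $v$ is a vertex of a face $F$ with $\Delta\pi_F(v)=0$;*

*(iii) $\tilde\pi'$ is almost everywhere constant on each seed, and $\tilde\pi'\circ g=\tilde\pi'$ almost everywhere on the domain of each move $g$.*

*Proof.* An effective perturbation is Lipschitz on each piece [10, Lemma 6.4] and has a single slope on each seed [10, Theorem 6.2]. Also, $\Delta\tilde\pi_F$ vanishes wherever $\Delta\pi_F$ does [10, Lemma 6.1]. This gives (ii), and differentiating along additive edges completes (iii).

Conversely, assume (i)–(iii) and fix a face $F$. The zero set $E$ of the nonnegative affine function $\Delta\pi_F$ is empty or an additive face. In the latter case, the Lipschitz function $\Delta\tilde\pi_F$ is constant on $E$ by (iii), and hence zero there by (ii). Writing points of $F$ as convex combinations of vertices shows that $\Delta\pi_F\ge c\operatorname{dist}(\cdot,E)$ for some $c>0$. If $E$ is empty, $\Delta\pi_F$ has a positive minimum.

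In both cases $|\Delta\tilde\pi_F|$ is at most a constant multiple of $\Delta\pi_F$. There are finitely many faces modulo $\mathbb Z^2$, so $\epsilon|\Delta\tilde\pi|\le\Delta\pi$ for some $\epsilon>0$. Thus $\pi\pm\epsilon\tilde\pi$ are subadditive and symmetric. They are nonnegative because they are bounded and subadditive. ∎

## 3. Termination of the computation of covered intervals

The procedure of [10, section 6] maintains a list of *components*. It starts with the seeds and merges any that intersect. A *step* selects a component $C$ and a move $g$, replaces $C$ by $C\cup g(C)$, and again merges intersecting components. The procedure stops when no step changes the list. We call $\pi$ *covered* if the final components omit only finitely many points of $[0,1]$. For continuous $\pi$, closed intervals are used in [10]; this only adds endpoints and affects none of our results.

In a *round*, all moves are applied to all components at once, before merging. The union of the components after $t$ rounds is given by
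$$U_0=\text{the union of the seeds},\qquad U_{t+1}=U_t\cup\bigcup_g g(U_t).\tag{2}$$
Let $T(\pi)$ be the least $t$ with $U_{t+1}=U_t$.

To measure the arithmetic of the breakpoints, define
$$\Lambda_t=\{\pm x_{i_1}\pm\dots\pm x_{i_t}+k:\ 0\le i_j\le n,\ k\in\mathbb Z\}.$$
These sets increase with $t$, are finite modulo 1, and satisfy $S\subset\Lambda_2$. Put
$$\Psi(t)=\max\{\lceil1/|\lambda|\rceil:0\ne\lambda\in\Lambda_t\},\qquad \Gamma(t)=4t+4\Psi(8t),$$
and write $\Gamma^k$ for the $k$-fold iterate of $\Gamma$.

**Theorem 3.1.** *Let $\pi$ be a piecewise linear minimal valid function with $n$ pieces and arbitrary real breakpoints, continuous or not. Then*
$$T(\pi)\le\Gamma^{4n+2}(2).$$
*Moreover, every sequence of steps, each of which changes the list of components, is finite. The final list does not depend on the order of the steps.*

Before proving the theorem, we establish the bound in slightly greater generality. The idea is that a covered interval travels uncut until it reaches a previously uncovered end of a piece. Between such events it can cover new points only by advancing monotonically, and $\Psi$ bounds its speed from below.

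**Lemma 3.2.** *Take any subset of the moves. Let $U_0$ be a finite union of open subintervals of pieces, with endpoints in $\Lambda_s$, where $s\ge2$. Then the recursion in (2) satisfies $U_{t+1}=U_t$ for all $t\ge\Gamma^{4n+2}(s)$.*

*Proof.* By induction, $U_t$ is a finite union of open subintervals of pieces, with endpoints in $\Lambda_{s+t}$. Each piece has two *ends*. An end is *reached* at time $t$ if $U_t$ contains a subinterval of that piece abutting it.

Fix $t\ge s$ and put
$$N=\Psi(8t),\qquad \ell=1/N,\qquad m=8N+4\Psi(8N).$$
Every maximal interval of $U_t$ has length at least $\ell$.

*Claim.* If every end reached at time $t+m$ is already reached at time $t$, then $U_{t+m}=U_{t+m-1}$.

Suppose that the hypothesis holds and the conclusion fails. Tracing a new point backwards gives points $y_0,\dots,y_m$ and moves $g_j$ with
$$y_0\in U_t,\qquad y_j=g_j(y_{j-1})\in U_{t+j}\setminus U_{t+j-1}\quad(1\le j\le m).$$
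Choose an open interval $J_0\subseteq U_t$ of length $\ell$ containing $y_0$.

We first show inductively that $g_j$ is defined on all of $J_{j-1}$, so that $J_j:=g_j(J_{j-1})$ is an interval of length $\ell$ in $U_{t+j}$. Let $I,K$ be the pieces belonging to $g_j$ in (1). Since $J_{j-1}$ contains $y_{j-1}$ and no breakpoint, it lies in $I$.

Suppose its image under the isometry underlying $g_j$ is not contained in $K$. Then that image contains an endpoint $b$ of $K$ with $|y_j-b|<\ell$. By (1), the interval between $b$ and $y_j$ lies in $U_{t+j}$. This end of $K$ is thus reached at time $t+j$, and by hypothesis at time $t$. The maximal interval of $U_t$ abutting it has length at least $\ell$, so it contains $y_j$. This contradicts $y_j\notin U_t$ and completes the induction.

Choose $\epsilon_0\in\{\pm1\}$ with $y_0-\epsilon_0[0,\ell/2)\subseteq J_0$, and let $\epsilon_j$ be $\epsilon_{j-1}$ times the slope of $g_j$. Then
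$$y_j-\epsilon_j[0,\ell/2)\subseteq J_j\subseteq U_{t+j}.\tag{3}$$
Divide $[0,1)$ into $2N$ half-open boxes of length $\ell/2$. The *type* of an index $j$ consists of $\epsilon_j$ and the box of $y_j$. There are $4N$ types.

Let $i<j$ have the same type. Since $y_j\notin U_{t+i}$, (3) gives $\epsilon_i(y_j-y_i)>0$. The points of each type therefore advance monotonically through their box. Summed over all types, the distances between successive points of one type total at most $4N\cdot\ell/2=2$.

On the other hand, $g_j\circ\dots\circ g_{i+1}$ is a translation, so $0\ne y_j-y_i\in\Lambda_{j-i}$. In a block of $8N$ consecutive indices, at least $4N$ have their preceding index of the same type in that block. The block contributes at least $4N/\Psi(8N)$ to the total. The indices $0,\dots,m$ contain more than $\Psi(8N)/(2N)$ disjoint blocks, so the total exceeds 2. This contradiction proves the claim.

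Now $t+m\le\Gamma^2(t)$. Set $t_i=\Gamma^{2i}(s)$. There are only $2n$ ends, so in one of the $2n+1$ periods $[t_i,t_{i+1}]$, $0\le i\le2n$, no new end is reached. The claim shows that the recursion is stationary by time $t_{2n+1}$. ∎

*Proof of Theorem 3.1.* The bound is Lemma 3.2 with $s=2$.

Suppose there is an infinite sequence of steps that change the list. Merges reduce the number of components, so they eventually cease, and some component $C$ is then enlarged infinitely often. Let $G$ be the set of moves applied to $C$ infinitely often. Pass to a time after which only moves of $G$ are applied to $C$.

Apply Lemma 3.2 to $G$ and the current set $C$, and let $C^*$ be the stationary set. The component stays inside $C^*$. Each stretch of steps that applies every move of $G$ to it achieves at least one round of the recursion. It therefore equals $C^*$ after finitely many steps, a contradiction.

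Finally, fix a list on which one run has stopped. By induction on the steps, each component of any other run lies in a member of this list. Hence any two final lists coincide. ∎

For an irrational $\alpha\in(0,1)$, let $q_0=1,q_1,q_2,\dots$ be the denominators of its convergents.

**Corollary 3.3.** *Let $\pi$ be as in Theorem 3.1, and let $1\le Q\le H$ be integers with $H\ge2$.*

*(a) If the $Qx_i$ are algebraic integers in a number field of degree $D\ge2$, with all conjugates of absolute value at most $H$, then $T(\pi)\le2^B$, where*
$$B=(D-1)^{4n+2}\bigl(1+(4n+2)D\lceil\log_2(16H)\rceil\bigr).$$
*In particular, $T(\pi)\le H^{O(n)}$ for $D=2$.*

*(b) If $x_i=(u_i+v_i\alpha)/Q$ with integers $u_i,v_i$ and $|v_i|\le H$, then $T(\pi)\le q_{O(n\log H)}$, with an absolute implied constant.*

*Proof.* (a) If $\lambda\in\Lambda_t$ and $0<|\lambda|<1$, then $Q\lambda$ is a nonzero algebraic integer with conjugates bounded by $2tH$. Its norm has absolute value at least 1. Therefore
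$$\Psi(t)\le H(2tH)^{D-1},\tag{4}$$
and $\Gamma(t)\le(16H)^Dt^{D-1}$. Iterating gives the bound.

(b) For $k\ge1$ and integers $(u,v)\ne(0,0)$ with $|v|<q_k$, the best approximation property gives $|u+v\alpha|\ge1/(2q_k)$. Thus
$$\Psi(t)\le2Hq_k\qquad\text{whenever }Ht<q_k.\tag{5}$$
Since $q_{k+2}\ge2q_k$, there is $r=O(\log H)$ with $q_{k+r}>12Hq_k$ for all $k$. If $t\le q_k$, then $\Gamma(t)\le4q_k+8Hq_{k+r}\le q_{k+2r}$. Iterate, starting from $2\le q_2$. ∎

## 4. Extreme functions that need many rounds

**Theorem 4.1.** *For every irrational $\alpha\in(0,1)$ and every $m\ge1$, there is a continuous, covered, extreme piecewise linear function $\pi$ with $f=\frac12$, three slopes and $O(m)$ pieces, such that*
$$T(\pi)\ge q_m.$$
*Every complete run of the procedure has at least $q_m$ steps. The breakpoints have the form $(u+v\alpha)/Q$ with integers $u,v$, where $|v|\le2$, and a common integer $Q=O(m^2)$. The implied constants are absolute.*

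We first build a small graph in which a rotation avoids one edge for a long time. We then encode the graph in the additive edges of a function.

### 4.1. A graph over the rotation

Put $I_{\mathtt a}=[0,1-\alpha)$ and $I_{\mathtt b}=[1-\alpha,1)$. A *permutation graph* is a directed graph with two edge labels, in which the edges of each label form a permutation of the vertex set $V$. For labels $\mathtt a,\mathtt b$, it defines a bijection of $[0,1)\times V$:
$$R(x,u)=(x+\alpha\bmod1,\ u'),$$
where $x\in I_c$ and $u\to u'$ is the edge with label $c$. We say that this application of $R$ *uses* that edge. The sets $[0,1)\times\{u\}$ are the *sheets*.

**Lemma 4.2.** *There are a connected permutation graph on $m+2$ vertices, a loop $e_*$ with label $\mathtt a$, and an interval of starting points from which the first $q_m$ applications of $R$ do not use $e_*$.*

*Proof.* Write $\alpha=[0;d_1+1,d_2,d_3,\dots]$, and define strings by
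$$w_{-1}=\mathtt b,\qquad w_0=\mathtt a,\qquad w_k=w_{k-1}^{d_k}w_{k-2}.$$
The string $w_m$ has length $q_m$ and records the successive visits of $\alpha,2\alpha,\dots,q_m\alpha$, modulo 1, to $I_{\mathtt a}$ and $I_{\mathtt b}$ [13, section 2.2]. Starting points slightly to the right of $\alpha$ give the same string.

For $k=m,m-1,\dots,0$ we construct a connected permutation graph on $m-k+2$ vertices, with labels $k$ and $k-1$. It has a marked loop with label $k$, and a walk avoiding this loop that spells $w_m$ when each label $j$ is replaced by $w_j$.

For $k=m$, take two vertices. Let the edges with label $m-1$ exchange them, and give each vertex a loop with label $m$. Mark one loop and use the other as the walk.

To pass from $k$ to $k-1$, let $\rho$ be the permutation with label $k-1$. Replace each edge $u\to u'$ with label $k$ by an edge $\rho^{d_k}(u)\to u'$ with label $k-2$. The new edges again form a permutation. Each removed edge corresponds to a walk spelling $w_{k-1}^{d_k}w_{k-2}=w_k$. Hence the graph stays connected, and our walk becomes one that avoids the replacement of the marked loop.

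Subdivide that replacement edge by a new vertex, and give this vertex a marked loop with label $k-1$. This completes the induction. At $k=0$, rename the labels $0,-1$ as $\mathtt a,\mathtt b$. ∎

### 4.2. The function

Number the vertices $1,\dots,\nu$, where $\nu=m+2$, and the edges $1,\dots,2\nu$. Put $P=4(\nu+1)$, and define
$$X_u=[4u,4u+1]\quad(0\le u\le\nu),\qquad Y_e=[Pe,Pe+|I_c|],$$
where $c$ is the label of the edge $e$. For $u\ge1$ we regard $X_u$ as sheet $u$.

For an edge $e\colon u\to u'$ with label $c$, let $\tau_e$ be the translation amount that carries the copy of $I_c$ in $X_u$ onto $Y_e$, ignoring endpoints. Let $\tau'_e$ do the same for its $R$-image in $X_{u'}$. Put
$$X=\bigcup_uX_u,\qquad Y=\bigcup_eY_e,\qquad W=W_*\cup\bigcup_e\{\tau_e,\tau'_e\},\qquad W_*=[Pe_*-1,Pe_*].$$

The numbers $Pe-4u$ are distinct multiples of 4, and $Y_e-X_u\subseteq Pe-4u+[-1,1]$. Hence the solutions of
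$$\xi+\tau=\eta,\qquad \xi\in X,\ \eta\in Y,\ \tau\in W,\tag{6}$$
are of two kinds:

- If $\tau$ is $\tau_e$ or $\tau'_e$, they give the prescribed pairing of $Y_e$ with part of a sheet.
- If $\tau\in W_*$, they form a polygon whose three projections are $X_0$, $Y_{e_*}$ and $W_*$.

Set $Q=960\nu P$, $\delta=2/Q$, and
$$A=(\tfrac5{40}+\delta X)\cup(\tfrac6{40}-\delta Y)\cup(\tfrac9{40}+\delta W).$$
The three parts lie within $\frac1{160}$ of $\frac5{40},\frac6{40},\frac9{40}$, respectively. The only way to write 20 as a sum of three numbers from $\{5,6,9\}$ is to use each once. Thus the triples in $A$ with sum $\frac12$ modulo 1 correspond exactly to the solutions of (6).

On $[-\frac14,\frac14]$ define
$$\pi(x)=\min\Bigl\{40|x|,\ \tfrac13+40\operatorname{dist}(x,A),\ \tfrac12+40\operatorname{dist}\bigl(x,\tfrac1{160}\mathbb Z\bigr)\Bigr\}.\tag{7}$$
Then $\pi(\pm\frac14)=\frac12$. Extend $\pi$ by $\pi(\frac12-x)=1-\pi(x)$ and periodicity. We call $\frac12-x$ the *mirror image* of $x$.

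*Proof of Theorem 4.1.* The function is continuous, with slopes $0,\pm40$. Since $A$ has $O(m)$ connected components, $\pi$ has $O(m)$ pieces. A breakpoint in (7) is a kink of one of the three functions or a crossing of two branches with opposite slopes. It is thus the average of two points of $\partial A\cup\frac1{160}\mathbb Z$, plus a multiple of $\frac1{480}$. This gives the stated form.

*Minimality.* The expression (7) is at most $\frac58$, so $\pi\ge\frac38$ on $[\frac14,\frac34]$. For $|x|\le\frac1{120}$ we have $\pi(x)=40|x|$. Everywhere else modulo 1 we have $\pi\ge\frac13$, with equality exactly on $A$.

By symmetry, subadditivity is equivalent to
$$\pi(x)+\pi(y)+\pi(z)\ge1\qquad\text{when }x+y+z\equiv\tfrac12\pmod1.\tag{8}$$
If one of the three points is within $\frac1{120}$ of $\mathbb Z$, this follows because $\pi$ is 40-Lipschitz. Otherwise all three values are at least $\frac13$.

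*Seeds and moves.* If $x$ lies in a piece of slope $\pm40$ and $y$ is small with the sign of that slope, then $\Delta\pi(x,y)=0$. So these pieces are directly covered, and those of equal slope belong to one component.

Seeds and moves connect only pieces of equal slope. The flat pieces are the intervals of $A$, with value $\frac13$, and their mirror images, with value $\frac23$. Equality in (8) with three points in flat pieces forces all three into $A$. Up to mirror images, the flat seeds therefore consist of the copies of $X_0$, $Y_{e_*}$ and $W_*$.

Suppose next that equality holds in (8) while two points vary in flat pieces. The fixed third point has value 0 or $\frac13$. Value 0 gives the identity or the mirror map. For value $\frac13$, both varying points lie in $A$. Their sum lies in $(0,\frac{74}{160}]$, so the third point is not $\pm\frac1{120}$ and must lie in $A$ too. We obtain a solution of (6).

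Consequently, after identifying mirror images, the nontrivial moves on flat pieces either stay among $X_0,Y_{e_*},W_*$ or are the pairings given by $\tau_e,\tau'_e$. Each application of $R$ that uses $e$ corresponds to two moves, passing through $Y_e$.

*Covering.* By Theorem 3.1, the final covered set meets the sheets in a finite union of intervals. This union is nonempty and is $R$-invariant up to finitely many points. Call $x\in(0,1)$ a *jump* if, in some sheet, the union contains exactly one side of $x$.

The rotation takes every jump other than $1-\alpha$ to a jump, and its inverse takes every jump other than $\alpha$ to a jump. There are finitely many jumps, so any jump lies on a forward orbit segment from $\alpha$ to $1-\alpha$. This would give $(j+2)\alpha\in\mathbb Z$ for some $j\ge0$, which is impossible.

Thus the union consists of whole sheets, up to finitely many points. The graph is connected, so all sheets are covered. So are all the $Y_e$ and all mirror images. Hence $\pi$ is covered.

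*Number of rounds.* Take the middle points of the orbit segments in Lemma 4.2. They fill an interval, and each is at least $2\lfloor q_m/2\rfloor+1\ge q_m$ moves away from the seeds. This gives the lower bounds for rounds and for steps.

*Extremality.* By Lemma 2.1, the derivative of an effective perturbation is constant on each of the three sets where $\pi$ has a given slope. The perturbation is continuous [10, Lemma 6.4]. So on $[0,1]$ it has the form
$$\tilde\pi(x)=c_1\pi(x)+c_2x+c_3\mu(x),$$
where $\mu(x)$ is the measure of the flat pieces within $[0,x]$.

On every triple in $A$ with sum $\frac12$, the values of $\tilde\pi$ sum to zero. Compare the two triples that use the same point of $Y_{e_*}$, one with $\tau_{e_*}$ and one with $\tau'_{e_*}$. There is no flat piece between their $W$-points. Because $e_*$ is a loop, their $X$-points lie in the same flat piece, at distance $\delta\alpha$. Subtraction gives $c_3\delta\alpha=0$. Now $\tilde\pi(1)=0$ gives $c_2=0$, and $\tilde\pi(\frac12)=0$ gives $c_1=0$. ∎

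**Remark 4.3.** Fix $m$ and take all partial quotients of $\alpha$ larger than $12Q$. The proof of Corollary 3.3(b), with $H=Q$ and $r=1$, gives $\Gamma^j(2)\le q_{2j+1}$. Hence $T(\pi)\ge\Gamma^{\lfloor(m-1)/2\rfloor}(2)$, and the number of iterations in Theorem 3.1 is optimal up to a constant factor.

For $\alpha=(\sqrt5-1)/2$, the rounds grow exponentially with the number of pieces. For a suitable fixed $\alpha$, they grow faster than any prescribed function.

We do not know whether the doubly exponential bound in Corollary 3.3(a) is attained for $D\ge3$. A bound of the form $2^{\mathrm{poly}(n,\log H)}$ in a fixed cubic field would imply $\log q_m\le m^{O(1)}$ for its irrational elements. To our knowledge this is open; the growth of $q_m$ for algebraic numbers was studied by Davenport and Roth [5].

## 5. Testing covered functions with algebraic data

In this section the breakpoints, values and limits of $\pi$ lie in a real number field $\mathbb Q(\omega)$ of degree $D\ge2$. The input consists of the minimal polynomial of $\omega$, an isolating interval, and the coordinates of the data in the basis $1,\omega,\dots,\omega^{D-1}$. Let $\sigma$ be its binary length.

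**Theorem 5.1.** *For a piecewise linear minimal valid function $\pi$ given in this way, with $n$ pieces, one can decide whether $\pi$ is covered in time $(D-1)^{O(n)}\sigma^{O(1)}$. If $\pi$ is covered and is one-sided continuous at the origin, one can decide extremality within the same bound. In particular, the time is polynomial if $D=2$ or if $n$ is fixed.*

A *pairing* on $\{1,\dots,M\}$ is an isometry between two integer subintervals. We use the following result.

**Theorem 5.2** (Agol–Hass–Thurston [1]). *The number of orbits of $k$ pairings on $\{1,\dots,M\}$ can be computed in time polynomial in $k$ and $\log M$. Given weights in $\mathbb Z_+^d$ that are constant on each interval of a given partition, the total weights of the orbits can be computed in time polynomial in the binary size of these data and the number of orbits.*

*Proof of Theorem 5.1.* The seeds and moves can be listed in polynomial time. We can also compute $Q,H$ as in Corollary 3.3(a), with $\log H\le\sigma^{O(1)}$. Let $T^*=2^B$ be the resulting bound, and put $r=2T^*+6$.

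*A rational model.* Choose a $\mathbb Q$-linear map $h\colon\mathbb Q(\omega)\to\mathbb Q$ with $h(1)=1$, by approximating the powers of $\omega$ so closely that
$$|h(x_i)-x_i|<\frac1{2rH(2rH)^{D-1}}\qquad(0\le i\le n).\tag{9}$$
This takes time polynomial in $B$ and $\sigma$. By (4), $h$ preserves the sign of every element of $\Lambda_r$, and so preserves order on $\Lambda_{T^*+3}$.

Apply $h$ to the breakpoints, the endpoints of the seeds and the constants in (1). This gives a rational system of seeds and moves. It need not come from a minimal valid function.

In the original system, round $T(\pi)+1$ makes the last merges, and later rounds change nothing. All endpoints of components lie in $\Lambda_{T^*+2}$. Every round is therefore determined by comparisons in $\Lambda_{T^*+3}$. By induction on the rounds, the final components of the rational system are obtained from the true ones by applying $h$ to their endpoints.

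*Covering.* Let $M$ be a common denominator of the rational data, and number the $M$ grid intervals. The moves induce pairings. For each seed, add a shift by one within each of its three intervals, and two one-point pairings joining these intervals. The orbits meeting the seeds are then exactly the final components, up to grid points.

If there are no seeds, $\pi$ is not covered. Otherwise, temporarily join all seeds by further one-point pairings. The function is covered exactly when one orbit remains. Theorem 5.2 decides this with $O(n^2)$ pairings.

*Extremality.* Suppose $\pi$ is covered, and remove the temporary pairings. There are $O(n^2)$ orbits, one for each final component $C$. Use as weights the indicator functions of the rational images of the intervals $[s,s']$ between consecutive points of $S$. Theorem 5.2 yields all the numbers $h(|C\cap[s,s']|)$, and shows which seeds lie in each $C$.

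For each $1\le i<D$, repeat the computation after adding to $h$ a small nonzero rational multiple of the $i$th coordinate function. The factor 2 in (9) leaves room to do so with polynomially many bits. Match the components of the different runs by their seeds. Subtracting the results gives all nonconstant coordinates of the lengths $|C\cap[s,s']|$, and the first run gives the constant coordinate. Thus we know these lengths exactly.

For covered $\pi$, condition (iii) of Lemma 2.1 says precisely that $\tilde\pi'$ is constant on each final component. Take these slopes, together with $\tilde\pi(x_i)$ and $\tilde\pi(x_i^+)$ for $0\le i<n$, as unknowns. The computed lengths express all values and one-sided limits of $\tilde\pi$ on $S$ linearly in the unknowns. Condition (ii) becomes a homogeneous system with $O(n^2)$ equations and unknowns over $\mathbb Q(\omega)$. The function is extreme exactly when this system has only the zero solution.

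All these computations take time polynomial in $B$ and $\sigma$. ∎

## 6. A complete extremality test for one irrational parameter

**Theorem 6.1.** *Let $\alpha$ be irrational. Let $\pi$ be a piecewise linear minimal valid function that is one-sided continuous at the origin, with breakpoints given by their coordinates in $\mathbb Q+\mathbb Q\alpha$. There is an algorithm that decides whether $\pi$ is extreme, using finitely many exact field operations and comparisons on $\alpha$ and the data of $\pi$. If $\pi$ is not extreme, it returns a nonzero piecewise linear effective perturbation.*

We may assume that $\alpha\in(0,1)$, and choose $Q,H$ as in Corollary 3.3(b). Put $\Lambda=\frac1Q(\mathbb Z+\mathbb Z\alpha)$.

The proof needs three lemmas. The first uses a stabilization argument of the kind familiar for automata reading uniformly recurrent sequences [14].

**Lemma 6.2.** *One can decide whether a given point of $\Lambda\cap[0,1)$ has a finite orbit, and compute that orbit if so.*

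*Proof.* Form the graph on $\Lambda\cap[0,1)$ whose edges are given by the moves. Each vertex has a unique expression $(w+\{j\alpha\})/Q$, with $j\in\mathbb Z$ and $w\in\{0,\dots,Q-1\}$. Place it in *column* $\lfloor|j|/H\rfloor$. Columns are finite. A move changes $|j|$ by at most $H$, so edges join equal or adjacent columns.

Label a vertex of column $i\ge2$ by $(w,\operatorname{sign}j,|j|-iH)$, and put $\beta_i=iH\alpha\bmod1$. The vertex with label $(w,\pm,u)$ is
$$\bigl(w+\{\pm(\beta_i+u\alpha)\}\bigr)/Q.$$
Whether a move is defined there, and the label and relative column of its image, depend only on the position of $\beta_i$ relative to finitely many multiples of $\alpha$ modulo 1. These multiples can be listed and do not depend on $i$. Choose $i_0\ge2$, beyond the column of the given point, so that $\beta_i$ is none of them for $i\ge i_0$.

A *window* is the subgraph induced on columns $i,\dots,i+L$, where $i\ge i_0$. We call $L$ its width. For fixed $L$, the labelled window depends only on which of finitely many computable open arcs contains $\beta_i$. An irrational rotation visits every open arc with bounded gaps. We can therefore list all labelled windows of width $L$, and each of them recurs with bounded gaps.

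A connected component of a window is *crossing* if it meets both the first and last columns. Every crossing component contains a crossing component of each subwindow. Hence the number of crossing components cannot increase when a window is enlarged.

Choose a window that minimizes this number. Every sufficiently wide window contains a copy of it, and so attains the same minimum. By trying $L=1,2,\dots$, we thus find an $L$ such that all windows of widths $L$ and $L+1$ have the same number of crossing components.

For this $L$, counting shows that every crossing component on columns $i,\dots,i+L$ lies in one on columns $i,\dots,i+L+1$. The latter contains a crossing component on columns $i+1,\dots,i+L+1$. By induction, every crossing component of a window of width $L$ belongs to an infinite orbit.

The given orbit is therefore infinite exactly when it reaches column $i_0+L$. A finite graph search decides this. ∎

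Let $\Sigma$ be the union of the finite orbits that meet $S$. This is a finite set, invariant under the moves, and Lemma 6.2 computes it. It contains all breakpoints, because no move is defined at one. Call the connected components of $[0,1]\setminus\Sigma$ *cells*.

The next lemma is part of Imanishi's decomposition [7, 11]. We include the short proof.

**Lemma 6.3.** *If a cell $J$ contains a point with finite orbit, then $J\cap S=\emptyset$ and all points of $J$ have finite orbits. Each move is defined on all of $J$ or on none of it. In the former case it maps $J$ onto another such cell.*

*Proof.* Let $x\in J$ have finite orbit. This orbit misses $S$, since $x\notin\Sigma$. The words defined at $x$ give a finite set $G$ of isometries. Let $I$ be the largest open interval containing $x$ such that $g(I)\cap S=\emptyset$ for all $g\in G$.

A move defined at a point of the closure of $g(I)$ is defined on all of $g(I)$, and its composition with $g$ belongs to $G$. So the orbit of each $y$ in the closure of $I$ lies in the finite set $\{g(y):g\in G\}$. In particular, $I$ misses $\Sigma$.

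Let $y$ be an endpoint of $I$. By maximality, $g(y)\in S$ for some $g\in G$. Take a shortest word defined at $x$ whose isometry has this property. No proper initial part of it takes $y$ into $S$, so it is also defined at $y$. Hence $y\in\Sigma$, and $I=J$.

This proves all assertions but the last. If a move is defined on $J$, its image misses $\Sigma$, and so lies in a cell with finite orbits. Applying the same argument to the inverse move shows that the image is that entire cell. ∎

Call the cells in Lemma 6.3 *periodic*. For the other cells we use a density argument modelled on Boshernitzan's criterion [3].

**Lemma 6.4.** *Let $\phi$ be measurable, with $\phi\circ g=\phi$ almost everywhere on the domain of each move $g$. Then $\phi$ is almost everywhere constant on each nonperiodic cell.*

*Proof.* Put $\ell_t=1/\Psi(2t+4)$. For large $k$, take the largest $t$ with $H(2t+4)<q_k$. By (5), $\Psi(2t+4)\le2H^2(2t+6)$. So there are $c>0$ and arbitrarily large $t$ with $t\ell_t\ge c$. We use only such $t$. Replacing $\ell_t$ by $\ell=c/t$, we have that distinct points of $\Lambda_{t+2}$ are at least $\ell$ apart, and $\ell\to0$.

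Suppose $\phi$ is not almost everywhere constant on a nonperiodic cell $J$. Then some set $E=\{\phi>a\}$ and its complement both have positive measure in $J$. Slide an interval of length $\ell$ from a density point of one to a density point of the other. For large $t$ this gives an open interval $I\subset J$ of length $\ell$ with $|E\cap I|=\ell/2$.

The interval $I$ contains at most one point of $\Lambda_{t+2}$. Let $p$ be this point if it exists, and any point of $I$ otherwise. The domain of a word of length at most $t$ has its endpoints in $\Lambda_{t+2}$. Hence every such word defined at $p$ is defined on all of $I$.

The orbit of $p$ is infinite, so these words take $p$ to at least $t+1$ distinct points. Choose one word for each point. At least $t/2$ of the chosen words have the same slope. Their constant terms are distinct elements of $\Lambda_t$, so they map $I$ to pairwise disjoint intervals. By invariance, $E$ fills exactly half of each.

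Choose, independently of $t$, a finite union of intervals $E'$ with $|E\mathbin\triangle E'|<c/8$. All but a bounded number of our images of $I$ lie inside $E'$ or outside it. Each of those contributes $\ell/2$ to the symmetric difference. Thus
$$|E\mathbin\triangle E'|\ge\bigl(t/2-O(1)\bigr)\ell/2=c/4-o(1),$$
a contradiction. ∎

*Proof of Theorem 6.1.* Compute $\Sigma$ and the cells. Determine which cells are periodic by applying Lemma 6.2 to one point of $\Lambda$ in each. Join two cells if a move takes a point of one into the other, and call the resulting connected sets of cells *classes*. By Lemma 6.3, either all cells of a class are periodic or none is.

Suppose first that a periodic class meets no seed. Choose a cell $J$ in it, and a nonzero tent function $\phi$ whose support lies in the interior of the left half of $J$. The words defined on $J$ give finitely many isometries $g$ from $J$ onto cells. Two distinct ones with the same image differ by the reflection of $J$. The images of the support are therefore disjoint. Define
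$$\tilde\pi(g(x))=(\text{slope of }g)\,\phi(x)\qquad(x\in\operatorname{supp}\phi),$$
put $\tilde\pi=0$ elsewhere on $[0,1]$, and extend periodically.

This function is continuous and piecewise linear, its derivative is invariant under the moves, and it vanishes on $S$ and on the seeds. By Lemma 2.1 it is a nonzero effective perturbation.

Suppose instead that every periodic class meets a seed. The endpoints of the seeds lie in $S$, so each such class has a whole cell inside a seed. By Lemma 2.1, the derivative of an effective perturbation is constant on that cell, and hence on its class. On every other class the derivative is constant by Lemma 6.4.

All effective perturbations are therefore piecewise linear, with breakpoints in $\Sigma$. Take one slope for each class, together with $\tilde\pi(x_i)$ and $\tilde\pi(x_i^+)$ for $0\le i<n$, as unknowns. Equate the slopes of classes that meet a common seed, and impose condition (ii) of Lemma 2.1. The solutions of this finite homogeneous system are exactly the effective perturbations. Gaussian elimination either produces a nonzero one or proves that $\pi$ is extreme. ∎
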